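# Gap junctions of intermediate strength extinguish persistent activity in a homogeneous network of leaky excitatory stochastic neurons with steep firing rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a network of $N$ excitatory stochastic neurons keeps firing without external input. In normalized units, the neurons spike at rate $V^n$, leak at rate $\alpha$, and are coupled all-to-all by chemical synapses and by gap junctions of strength $\lambda$.

Fix $\varepsilon\in(0,1/4)$, let $n$ be large and $(1/2+\varepsilon)^n\le\alpha\le n^{-5}$, and start all neurons at potential $1-1/n$. We prove that, as $N\to\infty$, the time of the last spike is at least exponential in $N$ if $\lambda\le1/(3n^2)$, of order $\log N$ if $K(\varepsilon)/n^2\le\lambda\le(1-\varepsilon)n$, and at least exponential again if $\lambda\ge(1+\varepsilon)n$. Throughout the middle range, the mean-field equation still has at least two non-trivial invariant distributions.

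For $\log^2n\le\lambda\le(1-\varepsilon)n$, the logarithmic upper bound holds in probability, uniformly over bounded initial states. In that range the mean-field equation has no asymptotically stable active state, stationary or oscillating.

The constant $1/2$ is sharp. For all $n\ge2$ and $\lambda\ge0$, the activity started at $1-1/n$ lasts an exponential time whenever $\alpha<2^{1-n}(1-1/n)^{n-1}/n$.

**Contents.** 1 Introduction. 2 Model. 3 Methods. 4 Invariant distributions and persistent activity. 5 Loss of the persistent activity. 6 Conclusions.

## 1 Introduction

Even a small piece of nervous tissue has too many neurons to follow one by one. It is therefore usual to let their number $N$ tend to infinity, and to read the possible regimes of the network from the invariant distributions of a mean-field equation. One such regime is persistent activity, in which recurrent excitation keeps the network firing with no external input. In a finite network of leaky stochastic neurons this cannot last forever, so the question is how the lifetime of the activity grows with $N$.

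Gap junctions favour synchrony, and synchrony can harm persistence: if all neurons fire together, none may be left to excite the others. This mechanism was identified in computational studies of other neuron models [10, 11, 12]. In particular, Ermentrout [11] found that gap junctions destroy a persistent state through a Hopf bifurcation followed by a homoclinic one. We know of no proof that the mechanism operates in a stochastic spiking network, or that it can act on every initial state.

We consider the continuous-time version of the Galves–Löcherbach model [2]. Its mean-field limit was established in [3, 4] without leakage and in [6] without gap junctions. Duarte and Ost [5] proved that any positive leakage leaves a finite network with finitely many spikes. Löcherbach and Monmarché [7] proved that the last spike is exponentially late for strong enough synapses, when there are no gap junctions and the firing rate is bounded with positive slope at zero. Oscillations caused by gap junctions were found numerically in [8], and a Hopf theorem without gap junctions is proved in [9].

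Via [1] combined leakage, gap junctions and the firing rate $V^n$. In that study's computations, gap junctions raise the stationary activity, and also the largest leakage that allows a non-trivial invariant distribution. Its simulations show oscillations surviving a weak leakage. Whether stronger leakage kills them could not be tested.

Here we show that, for large $n$, the existence of invariant distributions does not decide persistence. Start all neurons at potential $1-1/n$. The lifetime is then as follows, where "exponential" means at least $e^{cN}$.

| | $\lambda\le\frac1{3n^2}$ | $\frac{K(\varepsilon)}{n^2}\le\lambda\le(1-\varepsilon)n$ | $\lambda\ge(1+\varepsilon)n$ |
|---|---|---|---|
| $(\frac12+\varepsilon)^n\le\alpha\le n^{-5}$ | exponential | order $\log N$ | exponential |
| $\alpha\le(\frac12-\varepsilon)^n$ | exponential | exponential | exponential |

Non-trivial invariant distributions exist throughout the logarithmic cell. If moreover $\lambda\ge\log^2n$, no bounded initial state gives a lifetime of larger order than $\log N$.

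The number $1/2$ has a simple origin. Gap junctions gather the neurons into one cluster, which fires in a single burst. The burst leaves the potentials uniformly spread over $[0,1]$, and the gap junctions then gather them at $1/2$. There the firing rate $2^{-n}$ is too small to offset the leakage.

To treat all initial states, we show that the mean-field solutions that survive are confined to two explicit regions. We then prove that the finite network leaves both regions quickly, by comparing two independent copies of it.

Section 2 describes the model and Section 3 the tools. Section 4 treats invariant distributions and persistence (Theorem A). Section 5 treats the loss of activity (Theorems B and C). Section 6 lists what remains open.

## 2 Model

The network has potentials $V_1,\dots,V_N\ge0$, with mean $m$. Between spikes,
$$V_i'=-\alpha V_i-\lambda(V_i-m).$$
Neuron $j$ spikes at rate $(\gamma V_j)^n$. It is then reset to $0$, and every other neuron gains $W/N$. As in [1], we rescale potential and time so that $\gamma=W=1$. Thus $\alpha$ and $\lambda$ stand for $\alpha/(\gamma W)^n$ and $\lambda/(\gamma W)^n$. Throughout, $n\ge2$ is an integer, $\alpha>0$, $\lambda\ge0$ and $\mu=\lambda+\alpha$.

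Let $L_N$ be the time of the last spike. We call the activity *persistent* if $P(L_N\ge e^{cN})\to1$ for some $c>0$. In the absence of spikes, $m$ decays at rate $\alpha$, and the total firing rate is at least $Nm^n$. Hence
$$P(L_N\le t\mid\text{state at time }t)\le\exp\big(-Nm(t)^n/(n\alpha)\big).\tag{1}$$

In the mean-field limit, a neuron follows $V'=I-\mu V$ and is reset at rate $V^n$, where
$$I=\rho+\lambda m,\qquad m=EV,\qquad\rho=EV^n.$$
We call $\rho$ the *activity*. The law of $V$ is a weak solution of
$$\partial_tp+\partial_V\big((I-\mu V)p\big)=-V^np,\qquad p(0,t)=\rho/I.\tag{2}$$
We consider compactly supported laws, which need not have densities.

Put
$$g(v)=v^{n-1}(1-v),\qquad v_*=1-\frac1n,\qquad\alpha_*=g(v_*)\sim\frac1{en}.$$
The function $g$ increases on $[0,v_*]$ and decreases afterwards. In the *standard state*, all potentials equal $v_*$. Several results assume
$$0<\varepsilon<\tfrac14,\qquad n\ge n_0(\varepsilon),\qquad(\tfrac12+\varepsilon)^n\le\alpha\le n^{-5},\tag{H}$$
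with $n_0(\varepsilon)$ sufficiently large.

In estimates for the mean-field equation, $o(\cdot)$, $O(\cdot)$ and $C$ refer to $n\to\infty$ with $\varepsilon$ fixed, uniformly in $\alpha$, $\lambda$ and the solution. In estimates for the finite network, $N\to\infty$ and constants may depend on all the other parameters.

## 3 Methods

**Coordinates.** We add a fictitious neuron that receives the same input as the others, but never spikes and does not contribute to $m$. Its potential $x>0$ is the *ceiling*. If it starts at or above all potentials, it stays there. In the standard state we take $x=v_*$.

The *state* is $z=(x,m,u)$, where $u_k=E(V/x)^k$ for $k\ge1$, and $u_0=1$. For the finite network, $E$ denotes here the average over neurons. Thus $m=xu_1$ and $\rho=x^nq$, where $q=u_n$.

We give the set $\mathcal Z$ of states the Hilbert norm
$$|z|^2=x^2+m^2+\|u\|^2,\qquad\|u\|^2=\sum_{k\ge1}k^{-3/2}u_k^2.$$
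A sequence bounded by $1$ has norm less than $2$. Convergence in $\mathcal Z$ means convergence of $x$ and weak convergence of the law of $V/x$. Closed sets on which $x$ and $1/x$ are bounded are compact.

Between resets, $(V/x)'=b(1-V/x)$, where $b=I/x=x^{n-1}u_n+\lambda u_1$. The mean-field equation becomes $z'=F(z)$, that is,
$$\begin{aligned}x'&=x^nu_n-\lambda(x-m)-\alpha x,\\ m'&=x^nu_n-x^{n+1}u_{n+1}-\alpha m,\\ u_k'&=b(\Lambda u)_k-x^nu_{k+n}.\end{aligned}\tag{3}$$
Here $(\Lambda u)_k=k(u_{k-1}-u_k)$, which lies between $0$ and $\min\{1,k(1-u_1)\}$.

Jensen's inequality and $\rho\log\rho\ge\rho-1$ give
$$\rho(1-x)\le m'+\alpha m=E[Vg(V)]\le\rho(1-\rho^{1/n})\le\frac{1-\rho}n,\tag{4}$$
$$\rho'\le n\rho^{1-1/n}\big(\rho+\lambda m-\mu\rho^{1/n}\big).\tag{5}$$
Since $v^n(2-v)\le2^{n+1}$ and $v^n(n+1-nv)\le1$, we also have
$$\begin{gathered}(x+m)'\le2^{n+1}-\alpha(x+m),\qquad(x+nm)'\le1-\lambda(x-m),\\(x-m)'=EV^{n+1}-\mu(x-m).\end{gathered}\tag{6}$$

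For two states $z,\tilde z$, the prefix $\delta$ denotes a difference. We write $X=|\delta x|$, $M=|\delta m|$ and $Y=\|\delta u\|$. Note that $|\delta u_k|\le k^{3/4}Y$.

**Lemma 1.** *For any two states,*
$$\langle\delta u,\delta F_u\rangle\le-\frac b7Y^2+|\delta b|\,\|\Lambda\tilde u\|\,Y+(n+1)^{3/4}x^nY^2+2|\delta(x^n)|\,Y,$$
$$|\delta b|\le|\delta(x^{n-1})|+n^{3/4}x^{n-1}Y+\lambda|\delta u_1|.$$

*Proof.* Let $w=\delta u$, with $w_0=0$. Use $w_k(w_{k-1}-w_k)\le(w_{k-1}^2-w_k^2)/2$ and sum by parts. The boundary term of each partial sum is non-positive, so
$$\langle w,\Lambda w\rangle\le-\frac12\sum_k\big(k^{-1/2}-(k+1)^{-1/2}\big)w_k^2\le-\frac{Y^2}7.$$
The shift $w\mapsto(w_{k+n})_k$ has norm at most $(n+1)^{3/4}$. Subtracting the two copies of (3) gives the result. ∎

In particular, $\langle\delta z,\delta F\rangle\le C|\delta z|^2$ on bounded sets, with $C$ depending on the parameters and the set. Solutions are therefore unique and depend continuously on the initial state. They exist locally by the usual Picard iteration on the input $I$, and globally by (6). We denote the resulting semiflow by $\Phi_t$.

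**The finite network.** Let $z^N(t)$ be its state. Between spikes it follows (3) without the terms containing $x^{n-1}$, $x^n$ or $x^{n+1}$.

A spike of neuron $j$ sends $U_i=V_i/x$, for $i\ne j$, to $U_i+(1-U_i)h$ with $h=1/(Nx+1)$. The first two derivatives of $h\mapsto(U+(1-U)h)^k$ are bounded by $1/(1-h)$ and $2/(1-h)^2$, for all $k$. So the jump $\Delta_j$ of the state satisfies, uniformly on compact sets,
$$N\Delta_j=\Big(1,\ 1-V_j,\ \big((\Lambda u)_k/x-U_j^k\big)_{k\ge1}\Big)+O(1/N).\tag{7}$$
Thus jumps of size $O(1/N)$ occur at rate $O(N)$, and the total drift, jumps included, is $F(z^N)+O(1/N)$.

**Lemma 2.** *Let $\mathcal C\subset\mathcal Z$ be compact and $T,\eta>0$. There is $c>0$ such that, for large $N$ and every initial network state $z\in\mathcal C$,*
$$P\Big(\sup_{t\le T}|z^N(t)-\Phi_tz|>\eta\Big)\le e^{-cN}.$$

*Proof.* Assume $\eta<1$. Let $D=|z^N(t)-\Phi_tz|^2$, and stop when $D>\eta^2$. Until then the state stays in a compact set, because $x(t)\ge e^{-\mu t}x(0)$.

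Put $G=\exp(Ne^{-at}D)$. The exponent has jumps $O(e^{-at}(\sqrt D+1/N))$. Expand the exponential to second order and use $\langle\delta z,\delta F\rangle\le CD$. The drift of $G$ is then at most $G\,[Ne^{-at}(C-a)D+C]$, with $C$ independent of $a\ge0$. For $a=C$, the process $e^{-Ct}G$ is a supermartingale, and the maximal inequality gives the claim. ∎

**Lemma 3.** *If $\mathcal C\subset\{m>0\}$ is compact and $\Phi_T\mathcal C\subset\operatorname{int}\mathcal C$ for some $T>0$, then the activity is persistent from initial states in $\mathcal C$.*

*Proof.* By Lemma 2, a network in $\mathcal C$ is in $\mathcal C$ again after time $T$, except with probability $e^{-cN}$. Repeat this $\lfloor e^{cN/2}\rfloor$ times and apply (1). ∎

The next lemma is in the spirit of the logarithmic exit times from hyperbolic points [13]. Using two copies of the network removes the need to locate a fixed point or a stable manifold.

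**Lemma 4.** *Let $\mathcal C\subset\mathcal Z$ be compact. Let $Q$ be a bounded quadratic form, with bilinear form $Q(\cdot,\cdot)$. Suppose that, for some $\nu\ge0$ and $\kappa>0$,*
$$2Q(\delta z,\delta F)\ge\nu Q(\delta z)+\kappa|\delta z|^2\quad\text{for all }z,\tilde z\in\mathcal C,\tag{8}$$
*and that, for large $N$,*
$$\frac1N\sum_jV_j^n\,Q(N\Delta_j)\ge\kappa\quad\text{for all network states in }\mathcal C.\tag{9}$$
*Then there are $C$ and $p<1$ such that, for large $N$, every initial state and every integer $k\ge1$, the network stays in $\mathcal C$ for a time $kC\log N$ with probability at most $p^k$.*

*Proof.* Run two independent copies from the same state, and let $\xi=NQ(\delta z)$. Stop when a copy leaves $\mathcal C$ or when $\xi<-a$, where $a=\kappa/(\nu+1)$. Before that time, the drift of $\xi$ is at least
$$\nu\xi+\kappa N|\delta z|^2-C|\delta z|+2\kappa\ \ge\ \frac\kappa2\big(N|\delta z|^2+1\big).$$
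The jumps of $\xi$ are $O(|\delta z|+1/N)$, hence bounded. Their squares, summed against the rates, are at most $C(N|\delta z|^2+1)$.

Let $\psi=1/(J+\xi)$, with $J$ a large constant. It stays positive, and its drift is at most
$$\frac{N|\delta z|^2+1}{(J+\xi)^2}\Big(-\frac\kappa2+\frac{2C}{J-a}\Big)\le-c\psi.$$
So the stopped process $e^{ct}\psi$ is a supermartingale starting from $1/J$. The probability of stopping with $\xi<-a$ is at most $1-a/J$. Since $\xi=O(N)$, the probability of not stopping by time $t$ is at most $CNe^{-ct}$.

By independence,
$$P(\text{one given copy stays in }\mathcal C\text{ up to }t)^2\le1-a/J+CNe^{-ct}.$$
Take $t=(2/c)\log N$ and iterate with the Markov property. ∎

**Synchronization.** Put $\tau=4/\log n$. We call a state *synchronized* if $q=1-O(\tau)$.

**Lemma 5.** *Every mean-field solution satisfies $q'\ge-\rho$. If $n$ is large, $\lambda\ge\log^2n$ and $1/2\le x\le n+2$ on $[t-\tau,t]$, then*
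$$q(t)\ge1-\int_{t-\tau}^t\rho-3n^{-2}.$$

*Proof.* The first claim follows from (3). A neuron spikes in $[t-\tau,t]$ with probability at most $\int\rho$. If it does not, then $x-V\le(n+2)e^{-\lambda\tau}\le(n+2)n^{-4}$ at time $t$, so $(V/x)^n\ge1-3n^{-2}$. ∎

Under these hypotheses, a solution is synchronized after any interval of length $\tau$ on which $\rho$ averages at most $6$. A synchronized solution also stays synchronized while $\rho\le6$. We use these facts a bounded number of times in succession, so the constants in $O(\tau)$ stay bounded.

## 4 Invariant distributions and persistent activity

Under (H) we have $g(1/2)<\alpha/2$ and $g(v_*)>2\alpha$. So we can define $1/2<v_1<v_2<v_3<v_4<v_*$ by
$$g(v_1)=\frac\alpha2,\qquad g(v_2)=\frac{2\alpha}3,\qquad g(v_3)=\frac{3\alpha}2,\qquad g(v_4)=2\alpha.$$
Since $(\log g)'\le2n$ on $[1/2,v_*]$ and $v_4^{n-1}\le2n\alpha\le2n^{-4}$, we get
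$$v_{i+1}-v_i\ge\frac1{8n},\qquad n(1-v_4)\ge3\log n,\qquad v_4^{n-1}\le n\alpha\le n^{-4}.\tag{10}$$

The next statement is the analogue, with gap junctions, of an existence result in [6]. The two branches are computed numerically in [1].

**Proposition 6.** *Under (H), if $\lambda\ge n^{-2}$, equation (2) has at least two non-trivial invariant distributions.*

*Proof.* Under the constant input $I=\mu v$, a neuron is a renewal process. Its invariant law has support $[0,v]$, has moments continuous in $v$, and satisfies $\mu(v-m)=EV^{n+1}$. This law solves (2) if and only if $\mu v=\rho+\lambda m$, that is,
$$G(v):=E[Vg(V)]-\alpha m=0.$$

At $v=v_1$, we have $G\le(g(v_1)-\alpha)m<0$.

At $v=v_4$, (10) gives $v-m\le n^{-2}$. Hence $G\ge(1-v)m^n-\alpha m=(1-o(1))\alpha m>0$.

As $v\to\infty$, the mean interspike interval $1/\rho$ tends to $0$, so $G\le(1-\rho)/n<0$. Thus $G$ has at least two zeros. ∎

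**Theorem A.** *From the standard state, the activity is persistent in each of the following cases:*

- *(a) $n\ge2$, $\lambda\ge0$ and $\alpha<2^{1-n}\alpha_*$;*
- *(b) $n\ge2$ and $\alpha+\lambda<\alpha_*/(n+1)$;*
- *(c) $0<\varepsilon<1/4$, $n\ge n_0(\varepsilon)$, $\alpha\le n^{-2}$ and $\lambda\ge(1+\varepsilon)n$.*

For large $n$, case (b) includes $\alpha\le n^{-5}$ with $\lambda\le1/(3n^2)$.

**Weak leakage or weak gap junctions: proof of (a) and (b).** As in [7], we bound the network from below by a scalar process. Here that process controls the ordered potentials $V_{(1)}\le\dots\le V_{(N)}$.

Let $(\beta,\ell,r)=(\alpha,2,2^{-n})$ in case (a) and $(\mu,1,1/(n+1))$ in case (b). The hypothesis then reads $\beta<\ell r\,g(v_*)$. Let $\theta$ start at $v_*$, decay exponentially at rate $\beta$, and increase by $\ell(1-\theta)/N$ at each spike. We claim that, at all times and for all $k$,
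$$\text{(a)}\quad\Sigma_k:=V_{(1)}+\dots+V_{(k)}\ge\theta\,\frac{k(k-1)}{2N},\qquad\text{(b)}\quad V_{(k)}\ge\theta\,\frac{k-1}N.\tag{11}$$

These bounds hold initially. Between spikes the order of the neurons is preserved, and
$$\Sigma_k'=-\alpha\Sigma_k+\lambda(km-\Sigma_k)\ge-\alpha\Sigma_k,\qquad V_{(k)}'\ge-\mu V_{(k)}.$$
After a spike, for $k\ge2$, the new values are at least, respectively,
$$\Sigma_{k-1}+\frac{k-1}N\ge\Big(\theta+\frac{2(1-\theta)}k\Big)\frac{k(k-1)}{2N},\qquad V_{(k-1)}+\frac1N\ge\Big(\theta+\frac{1-\theta}{k-1}\Big)\frac{k-1}N.$$
This proves (11), with no condition on $\alpha$ or $\lambda$.

In both cases it follows that $m\ge\theta(N-1)/(2N)$, and that the total firing rate is at least $N(r-O(1/N))\theta^n$. For $s>0$, the drift of $e^{-sN\theta}$ is therefore at most
$$Ne^{-sN\theta}\Big[s\beta\theta-\big(r-O(1/N)\big)\theta^n\big(1-e^{-s\ell(1-\theta)}\big)\Big].$$
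Choose $s,\eta>0$ so small that, for large $N$, the bracket is negative on $[v_*-\eta,v_*]$. For $\theta>v_*$ the drift is at most $sN\beta e^{-sNv_*}$. By optional stopping, $\theta$ reaches $v_*-\eta$ before time $t$ with probability at most $(1+sN\beta t)e^{-sN\eta}$. Take $t=e^{sN\eta/2}$ and apply (1). ∎

**Strong gap junctions: proof of (c).** Put $h(x)=x-x^n/\lambda$, $x_i=1+i\varepsilon/(6n)$ and $T=\varepsilon^2/100$. On $[0,x_3]$ we have $x^{n-1}\le e^{\varepsilon/2}$, so $\varepsilon/4\le h'\le1$. Hence $h(x_{i+1})-h(x_i)>4T/n$ for $i=0,1,2$. The compact set
$$\mathcal C=\{x\le x_3,\ \ 1-2/n\le m\le h(x_2)\}$$
contains the standard state, because $h(1)>v_*$. By Lemma 3, it suffices to show that $\Phi_T\mathcal C\subset\operatorname{int}\mathcal C$.

While $x\le x_3$, (4) gives $|m'|\le1/n$. So $1-3/n\le m<h(x_3)$ up to time $T$. Since $x'\le\lambda(m-h(x))$, it follows that $x<x_3$ on $(0,T]$.

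By Lemma 5, $q=1-o(1)$ from time $\tau$ on. Then $w=h(x)-m$ satisfies $w'=-\lambda h'(x)w+o(1)$. With (4), this gives
$$h(x)=m+o(1/n),\qquad m'=x^n(1-x)+o(1/n)\qquad\text{for }2\tau\le t\le T.$$
Before time $2\tau$, the mean changes by $o(1/n)$. There are three cases.

- If $m(0)\ge h(x_2)-T/n$, then $x\ge x_1$ on $[2\tau,T]$, so $m(T)<m(0)$.
- If $m(0)\le1-2/n+T/n$, then $x=m+x^n/\lambda+o(1/n)\le1-1/(2n)$ on $[2\tau,T]$, so $m(T)>m(0)$.
- Otherwise, $m$ cannot reach either endpoint of its interval by time $T$.

In each case $1-2/n<m(T)<h(x_2)$. ∎

## 5 Loss of the persistent activity

We assume (H) throughout this section, and put $K=10^4/\varepsilon$.

**Theorem B.** *Assume (H) and $Kn^{-2}\le\lambda\le(1-\varepsilon)n$. From the standard state,*
$$P\Big(\frac{\log N}{2n\alpha}\le L_N\le\frac{5\log N}\alpha\Big)\to1\qquad(N\to\infty).$$

**Theorem C.** *Assume (H) and $\log^2n\le\lambda\le(1-\varepsilon)n$. For every $B>0$,*
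$$\lim_{C\to\infty}\ \limsup_{N\to\infty}\ \sup_{V(0)\in[0,B]^N}P(L_N>C\log N)=0.$$
*Moreover, no non-empty compact invariant set of $\Phi$ contained in $\{m>0\}$ is asymptotically stable in $\mathcal Z$. This applies to every non-trivial invariant distribution and every non-trivial periodic solution.*

Let $\mathcal D=\{x<1/2+\varepsilon/2\}$. The first lemma shows that the activity ends soon after the network comes close to $\mathcal D$.

**Lemma 7.** *Uniformly over initial states with $x\le1/2+3\varepsilon/4$, we have $P(L_N>4\alpha^{-1}\log N)\to0$.*

*Proof.* Stop when $x$ exceeds $1/2+7\varepsilon/8$. Until then, $\rho\le x^n\le\alpha x/2$ by (H). The ceiling satisfies $x'\le-\alpha x$ between spikes, and jumps by $1/N$ at rate $N\rho$. Since $(e-1)/2<1$, both $e^{Nx}$ and $e^{\alpha t/2}x$ are supermartingales.

By the first, the probability of ever stopping is at most $e^{-\varepsilon N/8}$. By the second, the expected number of spikes after time $t$ and before stopping is at most $Ne^{-\alpha t/2}$. ∎

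### 5.1 Bursts

Put $\omega=\varepsilon^2/9$. A mean-field solution *ignites* at a time when it is synchronized, $m\le1$, and
$$\tfrac13\le x^n\le6,\qquad\lambda\le(1-\omega)nx^{n-1},\qquad x^n-\lambda(x-m)\ge\omega x^n.\tag{12}$$
The bound $m\le1$ then persists, by (4) and $\rho\ge m^n$.

We measure the age of a neuron by the accumulated activity, a clock also used for blow-ups in integrate-and-fire models [14]. Given a time $t_1$, let $A(t)$ be the integral of $\rho$ since the neuron's last spike in $(t_1,t]$, or since $t_1$ if there is none. That last spike falls in $dt'$ with probability at most $\rho(t')\,dt'$. So on the event that a spike has occurred, **$A(t)$ has density at most $1$**.

**Lemma 8.** *Let $\lambda\le(1-\varepsilon)n$, and let a solution ignite at time $0$. Then $x^n=n^4$ at some first time $t_1>0$. Put $t_2=t_1+n^{-3}$ and $\sigma=\int_{t_1}^{t_2}\rho$. Let $\eta$ be the probability that a neuron does not spike in $(t_1,t_2]$. Then:*

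1. *$\eta\le2(1-q(0))+O(n^{-1}\log n)$ and $1-\eta\le\sigma\le1-\eta+3n^{-3}$;*
2. *$V(t_2)\le A(t_2)+n^{-2}$ for the neurons that spike in $(t_1,t_2]$;*
3. *$x(t_2)\le3$ and $m(t_2)\le1/2+o(1)$.*

*Proof.* Consider the maximal initial interval on which $x^n\le n^4$ and $x'\ge\omega x^n/2$. On it, $x$ increases by $O(n^{-1}\log n)$, so $\int x^n\,dt=O(n^{-1}\log n)$. By Lemma 5, $q$ decreases by at most $O(n^{-1}\log n)$. By (4), $m$ decreases by at most $O(n^{-2}\log^2n)$. Hence
$$x'\ge x^n-\lambda(x-m(0))-o(1)x^n\ge(\omega-o(1))x^n,$$
because, by (12), the function $(1-\omega)x^n-\lambda x$ increases for $x\ge x(0)$. The interval therefore ends only when $x^n=n^4$.

By Markov's inequality, $V(t_1)^n\ge n^4/2$ with probability at least $1-2(1-q(t_1))$. Since $V'\ge-\mu V$, such a neuron has rate at least $n^4/3$ on $[t_1,t_2]$ until it spikes. It fails to spike with probability at most $e^{-n/3}$. This proves the bound on $\eta$.

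After a spike in $(t_1,t_2]$, we have $V\le A+\lambda n^{-3}\le A+n^{-2}$ up to time $t_2$, which proves 2. While $\int_{t_1}^t\rho\le1+1/n$, such a neuron has rate at most $3$. Counting first spikes and later spikes separately gives $\int_{t_1}^t\rho\le1-\eta+3n^{-3}$. By continuity this holds up to $t_2$. Since also $\sigma\ge1-\eta$, this proves 1.

Finally, $x'\le\rho$ gives $x(t_2)\le3$. The density bound on $A$ gives $m(t_2)\le\sigma^2/2+n^{-2}+3\eta$. ∎

### 5.2 Weak gap junctions

After a burst, the highest potentials are close to $1$ and could restart the firing. We show that gap junctions of strength $Kn^{-2}$ already prevent this.

**Lemma 9.** *If $Kn^{-2}\le\lambda\le\log^2n$, the mean-field solution from the standard state enters $\mathcal D$.*

*Proof.* The solution ignites at time $0$ with $q(0)=1$. So Lemma 8 applies with $\eta=O(n^{-1}\log n)$. Put
$$s(t)=\int_{t_2}^t\rho,\qquad\vartheta=\lambda(t-t_2).$$
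We work on the maximal interval after $t_2$ on which $s\le\varepsilon/10$ and $\vartheta\le\log(20/\varepsilon)$.

*Bounds on the potentials.* On this interval $m\le1/2+\varepsilon/10+o(1)$. Between spikes, $V'\le\rho+\lambda(m-V)$. So the ceiling, and any neuron with no spike after $t_2$, satisfy
$$V(t)\le e^{-\vartheta}\big(V(t_2)+s\big)+(1-e^{-\vartheta})\big(\tfrac12+\tfrac\varepsilon4\big).\tag{13}$$
A neuron that has spiked after $t_2$ has $V\le3/4$. If the interval reaches $\vartheta=\log(20/\varepsilon)$, then (13) puts the state in $\mathcal D$. It therefore suffices to show that $s<\varepsilon/10$ throughout.

*Balance of ages.* By Lemma 8,
$$EA(t_2)\le\sigma^2/2+\eta\sigma\le\tfrac12+O(n^{-3}).$$
At a later time, a fraction $\eta'\le\eta$ of the neurons has not spiked since $t_1$, and these have $A\ge1-\eta$. For the others, $A$ has density at most $1$. Thus
$$EA(t)\ge\tfrac12(1-\eta')^2+\eta'(1-\eta)\ge\tfrac12-\eta^2.$$
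Since $(EA)'=E[V^n(1-A)]$, we get $\int_{t_2}^tE[V^n(A-1)]\le o(1/n)$. Writing $w=1+1/n-A$, this gives
$$\frac{s(t)}n\le o(1/n)+\int_{t_2}^tE[V^nw_+].\tag{14}$$

*Spikes with $w>0$.* The neurons that did not spike in $(t_1,t_2]$ contribute at most $\eta(\eta+1/n)=o(1/n)$ to the last integral before their next spike.

For a neuron whose last spike is in $(t_1,t_2]$, Lemma 8 gives $V(t_2)+s\le A(t)+n^{-2}$. If $w\ge0$, then (13) gives
$$V\le1+\frac2n-e^{-\vartheta}w-\frac{1-e^{-\vartheta}}4.$$
So $V^n\le\exp(2-nw/3-n\vartheta/8)$ for $\vartheta\le1$, and $V\le0.9$ for $\vartheta\ge1$. By the density bound, all neurons that have spiked since $t_1$ contribute at most
$$9e^2n^{-2}e^{-n\vartheta/8}+2(0.9)^n$$
to the integrand in (14). The interval has length $O(n^2)$. Integrating,
$$s(t)\le\frac{72e^2}{n^2\lambda}+o(1)\le0.06\,\varepsilon+o(1)<\frac\varepsilon{10}.\qquad∎$$

### 5.3 The solutions that survive

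In this subsection and the next, $\log^2n\le\lambda\le(1-\varepsilon)n$.

A solution is *surviving* if it never enters $\mathcal D$ and always satisfies $m\le1$ and $x\le n+2$. By (4), $m'\le-\alpha$ when $m\ge1$. By (6), $(x+nm)'\le1-\lambda(x+nm-n-1)$ when $m\le1$. So the two bounds hold automatically for the solution from the standard state, and for every bounded solution defined for all real times.

**Lemma 10.** *If a surviving solution has $m(t_0)\le1-3/\lambda$, then at some later time it is synchronized and $x\le m(t_0)+2/\lambda$. In particular, a surviving solution never ignites.*

*Proof.* While $\rho>1$, we have $m'\le-\alpha m$. Since $\rho\le mx^{n-1}$, there is a first time $t'\ge t_0$ with $\rho\le1$, and $m(t')\le m(t_0)$.

On $[t',t'+\tau]$, (4) gives $m\le m(t_0)+\tau/n\le1-2/\lambda$. There, (5) gives $\rho'<0$ whenever $\rho=1$. Hence $\rho\le1$ on this interval, and the solution is synchronized at its end. From $x'\le1-\lambda(x-m)$ we obtain
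$$x(t'+\tau)\le m(t_0)+\frac\tau n+\frac1\lambda+\frac{n+2}{n^4}\le m(t_0)+\frac2\lambda.$$

After an ignition, Lemma 8 would give $m\le1/2+o(1)$. The bound just proved would then put the solution in $\mathcal D$. ∎

**Lemma 11.** *Suppose that a surviving solution is synchronized at time $t_0$, with $x^n\le1-\varepsilon/3$. Then $m<v_3$ for all $t\ge t_0$, and $x<v_3$ at arbitrarily large times.*

*Proof.* Define $y_1,y_2$ by $y_1^n=1-\varepsilon/3$ and $y_2^n=1-\varepsilon/6$. The solution stays synchronized while $x\le y_2$. On $[v_3,y_2]$ we have $g\ge3\alpha/2$. So during that time, (4) gives
$$m'\ge x\,(qg(x)-\alpha)\ge\alpha/6\qquad\text{whenever }x\ge v_3.\tag{15}$$

Suppose that $x$ reaches $y_2$, and consider the first time it does. At the last preceding visit to $y_1$ we have $x'\ge0$, so $\lambda(y_1-m)\le y_1^n$. By (15), $m$ increases from then on. On arrival at $y_2$,
$$\begin{aligned}x^n-\lambda(x-m)&\ge y_2^n-y_1^n-\lambda(y_2-y_1)\\&\ge\frac\varepsilon6\Big(1-\frac{1-\varepsilon}{1-\varepsilon/3}\Big)\ge\omega.\end{aligned}$$
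The other conditions in (12) also hold. So the solution ignites, contradicting Lemma 10.

Thus $x<y_2$ and (15) hold for all $t\ge t_0$. Since $m\le1$, the inequality $x\ge v_3$ cannot hold for all large times. If $m\ge v_3$ at some time, then $x\ge m$ and (15) would make it hold forever. Both claims follow. ∎

*Proof of Theorem B.* The mean-field solution from the standard state enters $\mathcal D$. For $\lambda\le\log^2n$, this is Lemma 9. For larger $\lambda$, it follows from Lemma 11, because initially $q=1$, $x^n\le1/e$ and $m=v_*>v_3$. Lemmas 2 and 7 now give the upper bound.

For the lower bound, (11a) gives $m(t)\ge e^{-\alpha t}/8$ on every path. Apply (1) at $t=\log N/(2n\alpha)$. ∎

For Theorem C, define the disjoint compact sets
$$R=\{\rho\ge1-\varepsilon/2,\ \ x^n\le6\},\qquad S=\{v_1\le x\le v_4,\ \ x-m\le n^{-3}\}.$$
Fix $B_0>2^{n+1}/\alpha$ and put $\mathcal K=\{x+m\le B_0\}$, which is forward invariant by (6). Let $\Omega$ be the union of all solutions that are defined for all real times and lie in the compact set $\mathcal K\setminus\mathcal D$. A diagonal argument shows that $\Omega$ is compact.

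**Proposition 12.** *There is $T_1>0$ such that $\Phi_tz\in\operatorname{int}S$ for all $z\in\Omega\setminus\operatorname{int}R$ and all $t\ge T_1$.*

*Proof.* Consider a solution in $\Omega$ that equals $z$ at time $0$. It is surviving.

*Step 1: at some time the solution is synchronized with $x^n\le1-\varepsilon/3$.* By (4), the integral of $\rho$ over any interval is at most the length of the interval plus $n$. Averaging over a long interval, we find $t'<0$ with
$$\rho(t')+\frac1\tau\int_{t'-\tau}^{t'}\rho\le3.$$
At $t'$ the solution is synchronized and $x^n<6$.

If $x^n<6$ on all of $[t',0]$, then $z$ is synchronized. Since $z\notin\operatorname{int}R$, we have $\rho(0)\le1-\varepsilon/2$, and hence $x(0)^n\le1-\varepsilon/3$.

Otherwise, consider the first time after $t'$ at which $x^n=6$. The solution is still synchronized. If $m\ge1-3/\lambda$ there, then
$$x^n-\lambda(x-m)\ge3-\log6-o(1)\ge1,$$
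and the solution would ignite. So $m<1-3/\lambda$. Lemma 10 then gives a synchronized time with $x\le1-1/\lambda\le v_*$, hence $x^n\le1/e$.

*Step 2: if $x(t_0)<v_3$, the solution lies in $\operatorname{int}S$ for $t\ge t_0+1$.* By (10), $x'\le\rho\le n^{-4}$ while $x\le v_4$. So $x<v_4$ on $[t_0,t_0+\tau]$, and the solution is synchronized at $t_0+\tau$. By Lemma 11, $m<v_3$ from then on. At $x=v_4$ we would have $x'\le n^{-4}-\lambda/(8n)<0$, so $x<v_4$ forever. By (6), $x-m<n^{-3}$ for $t\ge t_0+1$.

Suppose that $x\le v_1$ at such a time. While $m\le v_1$, we have $x\le v_2$, so (4) gives $m'\le(g(x)-\alpha)m\le-\alpha m/3$. Then $m\to0$ and the solution enters $\mathcal D$, a contradiction. So $x>v_1$.

*Step 3: uniformity.* By Step 1 and Lemma 11, every point of the compact set $\Omega\setminus\operatorname{int}R$ reaches the open set $\{x<v_3\}$ at some positive time. By compactness, it does so within a bounded time. Step 2 completes the proof. ∎

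### 5.4 Instability of the two regions

**Lemma 13.** *Both $R$ and $S$ satisfy the hypotheses of Lemma 4.*

*Proof.* We use the identity
$$\partial_x\big(x^nu_n-x^{n+1}u_{n+1}\big)=x^{n-1}\Big[n(u_n-u_{n+1})+\big(n(1-x)-x\big)u_{n+1}\Big],\tag{16}$$
in which $0\le n(u_n-u_{n+1})\le1$. In both regions $x\ge1/2$. So by (7), the $u$-component of $N\Delta_j$ has norm at most $4$ for large $N$.

**The region $R$.** Here $|x-1|\le2/n$. By symmetry, assume $x\ge\tilde x$. Then
$$(x^n-\tilde x^n)\tilde u_n\ge\frac{n\tilde\rho}{\tilde x}X\ge\big((1-\varepsilon/2)n-2\big)X.$$
The expression (16) is $O(1)$. Also $|\delta u_1|\le C(X+M)$, because $u_1=m/x$. From (3) and Lemma 1 we get
$$\begin{aligned}\delta x\,\delta F_x&\ge\tfrac{\varepsilon n}3X^2-nXM-Cn^{3/4}XY,\\|\delta F_m|&\le C\big(X+M+n^{3/4}Y\big),\\\langle\delta u,\delta F_u\rangle&\le Cn(X+M)Y+Cn^{3/4}Y^2.\end{aligned}$$

Put $\hat M=6M/\varepsilon$ and $\hat Y=n^{-1/8}Y$, and define
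$$Q=X^2-\hat M^2-\hat Y^2,\qquad P=X^2+\hat M^2+\hat Y^2.$$
Since $2X^2=Q+P$ and $2X\hat M\le P$,
$$2Q(\delta z,\delta F)\ge\frac{2\varepsilon n}3X^2-\frac{\varepsilon n}3X\hat M-Cn^{7/8}P\ge\frac{\varepsilon n}3Q+\frac{\varepsilon n}7P.$$
This is (8).

By (7),
$$Q(N\Delta_j)\ge1-(6/\varepsilon)^2(1-V_j)^2-16n^{-1/4}-O(1/N).$$
On $[0,1+2/n]$ we have $v^n(1-v)^2=O(n^{-2})$, and $\rho\ge7/8$ on $R$. So the left side of (9) is at least $1/2$.

**The region $S$.** Here $1-u_1\le2n^{-3}$. Hence $b\ge\lambda/2$, $u_{n+1}=1-o(1)$ and
$$\|\Lambda u\|^2\le\sum_kk^{-3/2}\min(1,2kn^{-3})^2=o(1).$$
By (10), the expression (16) equals $(1+o(1))\,ng(x)$ for $x\in[v_1,v_4]$. It therefore lies in $[n\alpha/3,\,3n\alpha]$. We also have
$$\delta x=\frac{\delta m-\tilde x\,\delta u_1}{u_1},\qquad|\delta u_1|\le Y,\qquad x^{n-1}\le n\alpha.$$
From (3) and Lemma 1 we get
$$\begin{aligned}\delta m\,\delta F_m&\ge\tfrac{n\alpha}4M^2-Cn^{7/4}\alpha MY,\\\langle\delta u,\delta F_u\rangle&\le-\tfrac\lambda{20}Y^2+Cn^2\alpha MY.\end{aligned}$$

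For $Q=M^2-n^{-2}Y^2$, this gives
$$Q(\delta z,\delta F)\ge\frac{n\alpha}4M^2+\frac\lambda{20n^2}Y^2-Cn^{7/4}\alpha MY.$$
The right side is positive definite in $(M,Y)$, because $n^{9/2}\alpha/\lambda=o(1)$. Since $X\le2(M+Y)$, condition (8) holds with $\nu=0$.

By (7) and (10),
$$Q(N\Delta_j)\ge(1-v_4)^2-16n^{-2}-O(1/N)\ge n^{-2}.$$
Since $\rho\ge m^n$ is bounded below on $S$, this gives (9). ∎

*Proof of Theorem C.* Start the ceiling at $\max(B,1)$, and take $B_0$ so large that all initial states lie in $\mathcal K$.

*A finite-time form of Proposition 12.* There are $T_2>2T_1$ and $\eta>0$ with the following property. If a solution lies in $\mathcal K\setminus\mathcal D$ on $[-T_2,T_2]$ and $\operatorname{dist}(z(0),R^c)\le\eta$, then $\operatorname{dist}(z(t),S^c)>\eta$ for $t\in[T_1,2T_1]$. Otherwise, counterexamples with $T_2\to\infty$ and $\eta\to0$ would have a subsequence converging to a solution in $\Omega$ that violates Proposition 12.

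Decrease $\eta$ so that $\eta<\varepsilon/4$ and the closed $\eta$-neighbourhood of $\Phi_1\mathcal K$ lies in $\mathcal K$. The latter is possible by (6).

*Following the network.* Let $\zeta$ be the first time at which the ceiling is below $1/2+3\varepsilon/4$. Consider the following event: from each integer time $j\le N$ with $z^N(j)\in\mathcal K\setminus\mathcal D$, the network stays within $\eta$ of the mean-field solution started at $z^N(j)$, for a time $2T_2+1$. By Lemma 2, its probability tends to $1$. On this event, $z^N(j)\in\mathcal K$ for all integers $j\le\min(\zeta,N)$, by induction.

On the same event, let $T_2\le t<\min(\zeta,N)-T_2$. The solution started at time $\lfloor t-T_2\rfloor$ lies in $\mathcal K\setminus\mathcal D$ on $[t-T_2,t+T_2]$. Therefore
$$z^N(t)\notin\operatorname{int}R\quad\Longrightarrow\quad z^N\in S\ \text{ on }[t+T_1,t+2T_1].\tag{17}$$

Let $\zeta_R$ be the first exit time from $R$ after $T_2$. Let $\zeta_S$ be the first exit time from $S$ after $\zeta_R+T_1$. Since $S\cap R=\emptyset$, we can apply (17) successively at $\zeta_R$, $\zeta_R+T_1$, $\zeta_R+2T_1$, and so on. The network thus stays in $S$ from $\zeta_R+T_1$ until $\min(\zeta,N)-T_2$. Hence
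$$\min(\zeta,N)\le\zeta_S+T_2.$$
By Lemmas 4 and 13 and the strong Markov property, $\zeta_S/\log N$ is bounded in probability, uniformly in the initial state. The same is then true of $\zeta/\log N$. Lemma 7, applied at time $\zeta$, proves the first assertion.

*Absence of stable active states.* Suppose that a non-empty compact invariant set in $\{m>0\}$ is asymptotically stable. It has a compact neighbourhood $\mathcal C\subset\{m>0\}$ that it attracts uniformly. So $\Phi_T\mathcal C\subset\operatorname{int}\mathcal C$ for some $T$. For large $N$, the set $\mathcal C$ contains network states, and their potentials are uniformly bounded. By Lemma 3 the activity from these states is persistent, which contradicts the first assertion. ∎

## 6 Conclusions

For steep firing rates and leakage in the range (H), increasing the gap junction strength first destroys the persistent activity of the standard state and then restores it. The first change occurs at $\lambda$ of order $n^{-2}$, and the second at $\lambda\sim n$. Between them, non-trivial invariant distributions continue to exist. When also $\lambda\ge\log^2n$, no bounded initial state gives more than a logarithmic lifetime, in probability.

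In the intermediate range, the leakage threshold is determined on the exponential scale. For $\alpha=a^n$ with $a$ fixed and $n$ large, the activity of the standard state is persistent if $a<1/2$ and short-lived if $1/2<a<1$.

Several cases remain open.

- We have not computed $n_0(\varepsilon)$, so Theorems B and C say nothing about the powers $n=6,7$ simulated in [1].
- For $Kn^{-2}\le\lambda<\log^2n$, the loss of activity is proved only from the standard state.
- The transition zones $1/(3n^2)<\lambda<Kn^{-2}$ and $|\lambda/n-1|<\varepsilon$ are not resolved.
- Theorems B and C do not cover $n^{-5}<\alpha\le\alpha_*$. For $\alpha>\alpha_*$, every mean-field solution dies out, since (4) gives $m'\le(\alpha_*-\alpha)m$.
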